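# Any-Fun: A Square-Root Law for Exact Unlearning in Arbitrary Quantized Federated Protocols

Claude

*Autonomous unpublished manuscript*

***Abstract*—Quantizing the global model has been proposed as a model-agnostic route to exact federated unlearning. This paper determines what quantization achieves when nothing is assumed about the loss, the local training or the aggregation rule. Take any protocol whose broadcasts use $b$ bits in total, and let the server ignore at most $m$ clients per iteration. We give an exact unlearning method under which any request by $u$ clients, chosen independently of the server's coins, causes retraining with probability at most $8\sqrt{ub/m}$. For single-client requests, a lower bound matches this up to a constant when $m\ge600$, $50\log_2m\le b\le m/2$ and there are at least $m^2$ clients. If a uniformly random client withdraws, the rate improves to $9b/m$. For such withdrawals, $9Tb/m$ is achievable even when all $T$ iterations must form one unmodified run on all but $m$ clients. The bounds are useful when $b\ll m$. They do not bound server cost: our server stores all uploads and takes exponential time.**

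***Index Terms*—federated learning, exact unlearning, quantization, algorithmic stability, lower bounds**

## I. Introduction

Federated learning (FL) trains a shared model on data that stay with the clients [13]. Clients may later take their data back. Exact unlearning then requires the system to be distributed as if those data had never been used. Retraining achieves this, but it recalls every remaining client for every request.

Xiong, Li, Li and Cai [21] proposed to avoid retraining through quantization. Their learner, Q-FL, rounds the $d$-dimensional global model to a grid of width $\alpha$. Their unlearning method, Exact-Fun, retrains only if a request changes a rounded model. The approach is meant to be model-agnostic. Its analysis, however, assumes that a deletion moves the aggregate by at most $B$, and it models both position and movement as uniformly random. The resulting retraining probability is small only when $\alpha\gg dB$.

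Other general guarantees also need structure. They bound the influence of each record [19], [20], or keep each record out of most of the training [4], [18]. Yet one client can move an aggregate arbitrarily far, through an unbounded gradient, long local training, or a discontinuous rule such as Krum [3]. *If we know only that a protocol's broadcasts are quantized, how small can the retraining probability be?*

Some freedom is needed, because a request can change the output of a deterministic protocol with certainty. We let the server ignore up to $m$ clients, as it would ignore stragglers. Each broadcast must be exactly what the original rule outputs on the other clients. With $b$ denoting the total number of broadcast bits, our contributions are as follows. Requests are always independent of the server's coins, and server computation is unrestricted.

- For every protocol, every dataset and every request by $u$ clients, exact unlearning is possible with retraining probability at most $8\sqrt{ub/m}$ (Theorem 1). To our knowledge, this is the first worst-case guarantee that needs no sensitivity bound and can use almost all clients in every aggregation.
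- The square root is necessary. For $n\ge2m$ clients, large $m$, and $b$ in the range of Theorem 3, some protocol forces probability $\Omega(\sqrt{\eta b/m})$, where $\eta=\ln(n/m)/\ln n$.
- If a uniformly random client withdraws, the optimal bound in terms of $b\le m$ is $\Theta(b/m)$. At the price of a factor $T$, the number of iterations, the ignored set can be the same throughout training (Theorems 2 and 4).
- For arbitrary requests, a learner that runs the protocol only once cannot in general keep the ignored set the same. Also, a number of black-box evaluations exponential in the inverse retraining probability can be necessary (Propositions 1 and 2).

Sections II and III cover earlier work and the model. Section IV gives the algorithms, Section V the lower bounds, and Section VI the remaining questions.

## II. Related Works

Unlearning methods are either exact or approximate. Among exact methods, Ginart *et al.* [8] used randomized quantization for $k$-means, and SISA [4] confines each record to one shard. Ullah *et al.* [20] linked exact unlearning to total variation stability and coupling. Ullah and Arora [19] extended this to adaptive queries of bounded sensitivity, and Tao *et al.* [18] used subsampling in FL. For averages of bounded gradients, noise-based methods can give better rates than ours, and we claim no improvement there.

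Approximate methods [9], [10], [14] relax equality of distributions to closeness in the sense of differential privacy. In that literature, privacy wrappers [7], [11], [12] evaluate a function on large subsets of the data. For arbitrary functions they return a point in the interval [12] or convex hull [1] of the resulting values. An average of trained models need not be a useful model, so we require one of the values itself.

The closest result is due to Soloff, Barber and Willett [15, Theorem 10]. It implies that dropping $m\gtrsim\log n$ random records gives any algorithm with $2^b$ outputs a total variation sensitivity of $O(\sqrt{b/m})$, *on average* over the deleted record. By choosing the dropped set from the data, we obtain that rate for *every* record, or an average of $O(b/m)$.

We borrow several tools. The random floor on subset sizes and the passage to all subsets above it follow [11], [12]. Our quadratic program is a variant of discrete extremal length [6]. Our rollback step is the block verification of Sun *et al.* [16], designed for speculative decoding. The main lower bound uses the $\mathbb Z_2$-homology cover of a graph, familiar from [2].

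## III. Preliminary

A *client* is an identifier together with a dataset. A *federation* $S$ is a finite set of clients with distinct identifiers, and $n=|S|$. Datasets may overlap or be correlated.

A *protocol* has $T$ iterations. In iteration $t$, each client sends an upload determined by the client and the earlier broadcasts $v$. For nonempty $R\subseteq S$, let $a(v,R)$ be the broadcast that the aggregation rule produces from $v$ and all uploads of $R$ so far. Any coins of the protocol are fixed in advance, independently of the data.

Our only assumption on the protocol is the following.

1) (Quantized Broadcasts) There are numbers $b_1,\dots,b_T\ge1$ such that, in iteration $t$, for every $S$ and $v$,
$$|\{a(v,R):\emptyset\ne R\subseteq S\}|\le 2^{b_t}. \tag{1}$$

Put $b=\sum_tb_t$. For Q-FL with coordinates in $[-\Lambda,\Lambda]$, we may take $b=Td\log_2(2\Lambda/\alpha+1)$. Krum selects one upload, so with at most $n$ clients we may take $b=T\log_2n$, in any dimension and at any precision.

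For distributions $p,q$, write
$$\mathrm{TV}(p,q)=1-\sum_y\min\{p(y),q(y)\},\qquad H^2(p,q)=2-2\sum_y\sqrt{p(y)q(y)}.$$
The server uses exact real arithmetic.

## IV. Exact Federated Unlearning

### A. Problem Formulation

Fix an integer budget $m\ge1$. All federations have more than $m$ clients. A *request of size $u$* turns $S$ into $S'$, where $|S\setminus S'|\le u$ and $|S'\setminus S|\le u$. This covers $u$ clients withdrawing, joining, or deleting any part of their data. Requests are independent of the server's coins.

**Definition 1.** (Exact Unlearning) *A method is exact if, after every request, the broadcasts and stored meta-data have the joint law of fresh training on the current federation. It* retrains *if it changes a broadcast or contacts a client other than the requesters.*

**Definition 2.** (Faithfulness) *A learner is* $m$-faithful *if each broadcast equals $a(v,R)$, where $v$ is the sequence of earlier broadcasts, for some $R\subseteq S$ with $|S\setminus R|\le m$. It is* fully $m$-faithful *if one $R$ serves for all iterations.*

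Faithfulness is the utility guarantee. For example, when equally weighted gradients have norm at most $G$, it perturbs their average by at most $2Gm/n$. A fully faithful learner reproduces a run of the original protocol on $R$. If that protocol always finds an $\epsilon$-minimizer of the average of losses in $[0,1]$, the learner finds an $(\epsilon+m/n)$-minimizer. The set $R$ may depend on the data, so guarantees that need an i.i.d. sample do not transfer automatically.

To see the difficulty, let the rule output the smallest identifier in $R$. Dropping $m$ random clients fails, since the first client's withdrawal changes the output with probability at least $1-m/n$. Differential privacy fails for every $\delta<1/(m+1)$, since some identifier is output with probability at least $1/(m+1)$ and never after it withdraws. The example also shows why requests must be independent of the coins: always withdrawing the published identifier forces retraining every time.

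### B. Stable Selection in Federated Learning

Let $\ell=\lceil m/2\rceil$. The server first draws a *floor* $k$ uniformly from $\{n-2\ell+1,\dots,n-\ell\}$. Thus $n-m\le k\le n-\ell$.

Fix an iteration $t$ and the earlier broadcasts $v$. The broadcasts available to a set $R$ are
$$V(R)=\{a(v,R'):R'\subseteq R,\ |R'|\ge k\}.$$
This set grows with $R$ and is nonempty when $|R|\ge k$.

We spread weight over $V(S)$ as evenly as possible, while requiring that enough weight survives every possible withdrawal. Put
$$N=2^{b_t},\qquad \lambda=\frac{\ln(1+N)}{\ell},\qquad \phi(j)=e^{\lambda(\ell-j)}-1.$$
Then $\phi$ is decreasing, $\phi(0)=N$, and $\phi(j)\le0$ for $j\ge\ell$. Let $f_S$ be the nonnegative vector of least Euclidean norm that satisfies
$$\sum_{y\in V(S\setminus D)}f(y)\ \ge\ \phi(|D|)\qquad\text{for all }D\subseteq S. \tag{2}$$
The constraints are feasible because $V(S\setminus D)\neq\emptyset$ for $|D|\le\ell$. The minimizer is unique and supported on $V(S)$. The server samples from
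$$\pi_S(y)=f_S(y)^2/\|f_S\|^2. \tag{3}$$

**Algorithm 1** Stable-Selection Federated Learning (S-FL)

```
Input: federation S, protocol, budget m
Output: broadcasts y_1, ..., y_T
1: draw and store the floor y_0 = k
2: for t = 1 to T do
3:     collect and store the uploads of all clients
4:     draw y_t from Eq. (3), then store and broadcast it
5: end for
```

Algorithm 1 is $m$-faithful. The next lemma shows that each selection is stable under every request.

**Lemma 1.** *Let $S$ and $S'$ differ by a request of size $u$, and let $k\le\min\{|S|,|S'|\}-\ell$. Then*
$$H^2(\pi_S,\pi_{S'})\le4\lambda u\le(4\ln3)\,ub_t/\ell.$$

*Proof.* The hypothesis is symmetric, so assume $\|f_{S'}\|\ge\|f_S\|$. Let $\mathbf 1$ be the indicator of $V(S')$. We first show that
$$g=e^{\lambda u}f_S+(e^{\lambda u}-1)\mathbf 1$$
satisfies Eq. (2) for $S'$.

Only sets $D\subseteq S'$ of size $j<\ell$ need checking. The set $\tilde D=(S\setminus S')\cup(D\cap S)$ has at most $j+u$ elements, and $S\setminus\tilde D\subseteq S'\setminus D$. Hence $f_S$ gives $V(S'\setminus D)$ weight at least $\phi(j+u)$. Since $V(S'\setminus D)$ is nonempty,
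$$\sum_{y\in V(S'\setminus D)}g(y)\ge e^{\lambda u}\phi(j+u)+e^{\lambda u}-1=\phi(j).$$

So $g$ lies in the convex set whose least-norm point is $f_{S'}$, which gives
$$\langle f_{S'},g\rangle\ge\|f_{S'}\|^2. \tag{4}$$
The constraint for $D=\emptyset$, Eq. (1) and Cauchy–Schwarz give $N\le\langle f_{S'},\mathbf 1\rangle\le\sqrt N\|f_{S'}\|$. Thus $\|f_{S'}\|\ge\sqrt N$, and therefore $\langle f_{S'},\mathbf 1\rangle\le\|f_{S'}\|^2$. Substituting into Eq. (4),
$$\langle f_S,f_{S'}\rangle\ge(2e^{-\lambda u}-1)\|f_{S'}\|^2.$$
Both vectors are nonnegative, so
$$\sum_y\sqrt{\pi_S(y)\pi_{S'}(y)}=\frac{\langle f_S,f_{S'}\rangle}{\|f_S\|\,\|f_{S'}\|}\ge\frac{\langle f_S,f_{S'}\rangle}{\|f_{S'}\|^2}\ge1-2\lambda u.$$
This proves the first inequality. The second follows from $1+2^{b_t}\le3^{b_t}$. □

### C. Unlearning for Arbitrary Requests

Call $(y_0,\dots,y_T)$ the *transcript*, and let $v_t=(y_0,\dots,y_{t-1})$. Let $P$ and $Q$ be the laws of the transcript on $S$ and $S'$. At prefixes with $Q(v)=0$, put $Q(\cdot|v)=P(\cdot|v)$.

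Along the stored transcript, the server can compute both conditional laws from the stored uploads and the requesters' new uploads. Testing each iteration separately would add up $T$ square roots. We therefore test the whole transcript at once, as in [16]. Define $h(v_0)=1$ and
$$h(vy)=\min\Big\{1,\ h(v)\frac{Q(y|v)}{P(y|v)}\Big\},\qquad r(v,y)=\big(h(v)Q(y|v)-P(y|v)\big)_+,$$
and let $r(v)=\sum_yr(v,y)$.

**Algorithm 2** Unlearning by Rollback (Any-Fun)

```
Input: the stored state for S, a request turning S into S'
Output: a state for S'
1: obtain the uploads of S' \ S along the stored broadcasts
2: with probability h(v_{T+1}), keep the transcript and go to Line 8
3: for t = T down to 0 do
4:     with probability r(v_t) / (r(v_t) + 1 - h(v_t)) do
5:         redraw y_t, choosing y with probability r(v_t, y) / r(v_t)
6:         resume training on S' from iteration t+1, then go to Line 8
7: end for
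8: erase all but the final transcript and the uploads of S' along it
```

Exactness of this coupling is proved in [16]. We include a short proof, together with the two bounds that we need.

**Lemma 2.** *Algorithm 2 outputs a transcript with law $Q$. Its retraining probability $\rho$ satisfies*
$$\rho\le2\Big(\mathbb E_P\sum_{t=0}^TH^2\big(P(\cdot|v_t),Q(\cdot|v_t)\big)\Big)^{1/2}, \tag{5}$$
$$\rho\le\mathbb E_P\sum_{t=0}^T\mathrm{TV}\big(P(\cdot|v_t),Q(\cdot|v_t)\big). \tag{6}$$

*Proof.* Let $\mu(v)=P(v)h(v)$, with $\mu(v)=0$ if $P(v)=0$. Then $\mu(vy)=\min\{P(vy),\mu(v)Q(y|v)\}$.

Say that $v$ is *abandoned* if the stored transcript extends $v$, is not kept, and is not restarted at $v$ or at a longer prefix. We show by downward induction that this has probability $P(v)-\mu(v)$. For complete transcripts, this is Line 2. The loop reaches a shorter prefix $v$ with probability
$$\sum_y\big(P(vy)-\mu(vy)\big)=P(v)\sum_y\big(P(y|v)-h(v)Q(y|v)\big)_+=P(v)\big(r(v)+1-h(v)\big).$$
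By Line 4, $v$ is then abandoned with total probability $P(v)(1-h(v))$, as claimed. In particular, the empty prefix is never abandoned.

The algorithm restarts at $v$ with symbol $y$ with probability $P(v)r(v,y)=\mu(v)Q(y|v)-\mu(vy)$. So a transcript $\tau$ with prefixes $v_t$ is output with probability
$$\mu(\tau)+\sum_{t=0}^T\big[\mu(v_t)Q(\tau|v_t)-\mu(v_{t+1})Q(\tau|v_{t+1})\big]=Q(\tau).$$

For the bounds, note that $\rho\le\mathbb E_P[1-h(v_{T+1})]$. Fix $v$, and write $p=P(\cdot|v)$, $q=Q(\cdot|v)$ and $c=\sqrt{h(v)}\le1$. Then
$$\mathbb E_{y\sim p}\big(1-\sqrt{h(vy)}\big)^2\le1-2c\sum_y\sqrt{p(y)q(y)}+c^2\le(1-c)^2+H^2(p,q).$$
Summing over iterations bounds $\mathbb E_P(1-\sqrt{h(v_{T+1})})^2$ by the expectation in Eq. (5). The inequality $1-h\le2(1-\sqrt h)$ and Cauchy–Schwarz now give Eq. (5). Similarly,
$$\mathbb E_{y\sim p}\,h(vy)=\sum_y\min\{p(y),h(v)q(y)\}\ge h(v)-\mathrm{TV}(p,q),$$
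and summing gives Eq. (6). □

**Theorem 1.** *For every protocol satisfying Eq. (1), Algorithms 1 and 2 are $m$-faithful and exact. For every federation and every request of size $u$ that is independent of the server's coins, the retraining probability is at most*
$$8\sqrt{ub/m}.$$

*Proof.* The stored state is determined by the federation and the transcript. Lemma 2 therefore gives exactness, and induction extends it to any sequence of requests.

The two laws of the floor are uniform on intervals of $\ell$ integers, shifted by at most $u$. They contribute at most $2u/\ell$ to the sum in Eq. (5). A later prefix with $Q(v_t)=0$ contributes nothing. At any other prefix, the floor is admissible for both federations and Lemma 1 applies. The sum is thus at most
$$(2+4b\ln3)\,u/\ell\le12.8\,ub/m,$$
and $2\sqrt{12.8}<8$. □

Theorem 1 has three immediate uses.

- For Q-FL with coordinates in $[-\Lambda,\Lambda]$, a client may delete any amount of data, and the bound is $8\sqrt{Td\log_2(2\Lambda/\alpha+1)/m}$. The grid width enters only through a logarithm. No convexity, smoothness or gradient bound is needed.
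- For Krum, the bound for one client is $8\sqrt{T\log_2n/m}$ in every dimension.
- With $T=1$ and records as clients, every learning algorithm with $b$-bit outputs has a version with worst-case total variation stability $8\sqrt{b/m}$. That version always returns the algorithm's own output on all but at most $m$ records.

**Remark.** When a few clients hold many records each, the selection can run on the client side. A client whose own uploads use $b$ bits applies it to those uploads, ignoring at most $m$ of its records. Given the past, all other messages have the same law before and after its request. Lemmas 1 and 2 then give the same bound for deleting $u$ records, provided more than $m$ remain.

### D. Unlearning for Random Withdrawals

A different selection rule gives a linear rate for a random client, and it also allows full faithfulness.

Say that $R$ *supports* a prefix $v$ with floor $k$ if, for some $R'\subseteq R$ with $|R'|\ge k$, the original protocol on $R'$ produces all the broadcasts in $v$. The uploads collected along $v$ determine which sets support each extension $vy$.

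Let $\sigma_S(v,j)$ be the probability that $S\setminus D$ supports $v$, where $D$ is a uniform $j$-subset of $S$. Set it to zero for $j>|S|$. With $\beta=\ln(1+2^{b+1})/\ell$, define
$$Z_S(v)=\sum_{j\ge0}e^{\beta j}\sigma_S(v,j),\qquad W_S(v)=\sum_yZ_S(vy).$$
In Algorithm 1, replace Eq. (3) by
$$P(y|v)=Z_S(vy)/W_S(v). \tag{7}$$
This favors broadcasts that would survive many random withdrawals.

**Theorem 2.** *Let the protocol satisfy Eq. (1), and let a uniformly random client withdraw from an arbitrary federation, independently of the server's coins.*

*(i) Some exact, fully $m$-faithful method retrains with probability at most $9Tb/m$.*

*(ii) Some exact, $m$-faithful method retrains with probability at most $9b/m$.*

*Proof.* (i) Use Eq. (7) with Algorithm 2. A set that supports $v$ supports some extension of it, so $W_S(v)\ge Z_S(v)$. At the prefix $v_1$, which contains only the floor,
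$$Z_S(v_1)\ge\sum_{j=1}^{\ell}e^{\beta j}\ge\frac{e^{\beta\ell}-1}{\beta}=\frac{2^{b+1}}{\beta}. \tag{8}$$
Hence the rule is well defined and $S$ supports the final transcript. This is full faithfulness. Exactness follows from Lemma 2.

Write $S-i$ for $S$ without client $i$. We need two facts:
$$Z_{S-i}(v)\le Z_S(v),\qquad\frac1n\sum_{i\in S}Z_{S-i}(v)=e^{-\beta}\big(Z_S(v)-\sigma_S(v,0)\big). \tag{9}$$
For the first, order $S$ at random. Removing $i$ and the first $j$ other clients removes at least the first $j$ clients, so $\sigma_{S-i}(v,j)\le\sigma_S(v,j)$. The second holds because $\sigma_{S-i}(v,j)$ averages to $\sigma_S(v,j+1)$.

Let $Q_i$ be the law on $S-i$. If $Q_i(v)>0$, the first fact shows that both $P(y|v)$ and $Q_i(y|v)$ are at least $Z_{S-i}(vy)/W_S(v)$. Their total variation distance is therefore at most $1-W_{S-i}(v)/W_S(v)$. This bound is trivial if $Q_i(v)=0$. At most $2^{b_t}$ extensions of $v_t$ are supported, so the second fact gives
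$$\frac1n\sum_i\mathrm{TV}\big(P(\cdot|v_t),Q_i(\cdot|v_t)\big)\le1-e^{-\beta}\Big(1-\frac{2^{b_t}}{W_S(v_t)}\Big)\le\beta+\frac{2^{b_t}}{Z_S(v_t)}. \tag{10}$$

By Eq. (7),
$$\mathbb E_P\Big[\frac1{Z_S(v_{t+1})}\,\Big|\,v_t\Big]\le\frac{2^{b_t}}{W_S(v_t)}\le\frac{2^{b_t}}{Z_S(v_t)}.$$
Iterating, and using Eq. (8) and $b_t\ge1$,
$$\sum_{t=1}^T\mathbb E_P\frac{2^{b_t}}{Z_S(v_t)}\le\frac{\beta}{2^{b+1}}\sum_{t=1}^T2^{b_1+\dots+b_t}\le\beta.$$
The floor contributes $1/\ell$ to Eq. (6). Since $\beta\le b\ln5/\ell$, the retraining probability is at most $1/\ell+(T+1)\beta\le9Tb/m$.

(ii) Draw one floor. In iteration $t$, apply Eq. (7) to the one-iteration protocol $R\mapsto a(v_t,R)$, with $\beta_t=\ln(1+2^{b_t+1})/\ell$. By Eqs. (8) and (10), this iteration contributes at most $2\beta_t$ on average. The total is at most $(1+2b\ln5)/\ell\le9b/m$. □

For example, let $m=\gamma n$ with $\gamma<1/2$, and let half of the clients leave in random order. The fully faithful method retrains at most $4.5\,Tb/\gamma$ times in expectation over the whole sequence.

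## V. Lower Bounds

Theorems 3 and 4 allow unlimited memory, computation and communication. They use only one consequence of exactness: the retraining probability is at least the total variation distance between the laws of the broadcasts before and after the request.

### A. Arbitrary Requests

**Theorem 3.** *Let $m\ge600$, $n\ge2m$ and $\eta=\ln(n/m)/\ln n$. Let $b$ be an integer with $50\log_2m\le b\le\eta m$. There is a one-iteration protocol with a $b$-bit broadcast such that every exact, $m$-faithful method retrains with probability at least*
$$\frac1{104}\sqrt{\frac{\eta b}{m}}$$
*for some single withdrawal from some federation of $n$ clients.*

The clients will jointly hold a vertex of a hypercube. A few of them can move it in any direction, yet any $n-m$ of them nearly determine it. Their datasets may be exponentially large.

*Proof.* Put
$$\gamma=\frac mn,\qquad\kappa=\Big\lceil\frac{6\ln m}{\ln(1/\gamma)}\Big\rceil,\qquad s=\Big\lceil\frac{6m}\kappa\Big\rceil,\qquad L=2s,\qquad\theta=\frac{\sqrt{bs}}4.$$
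Then $\kappa\le\min\{6/\eta,m\}$ and $\gamma^{\kappa/2}\le m^{-3}$. Also $b\le s\le\min\{6m,7m/\kappa\}$, so $20\le\theta\le s/4$.

A *tree* means a subtree with $s$ edges of the cube graph on $\{\pm1\}^L$. Each tree is traced by a walk of length $2s$, so there are at most $2^LL^{2s}=(2L)^{2s}$ trees.

*Step 1: assigning edges to clients.* Give each cube edge $\kappa$ owners, drawn independently and uniformly from $[n]$. Say that $D\subseteq[n]$ *hides* an edge if it contains all of that edge's owners.

There are at most $(e/\gamma)^m\le\gamma^{-3m}$ sets of size $m$, and $3m\le\kappa s/2$. The probability that one of them hides every edge of some tree is at most
$$\gamma^{-3m}(2L)^{2s}\gamma^{\kappa s}\le(4L^2\gamma^{\kappa/2})^s\le(576/m)^s<1.$$
Fix an assignment for which this does not happen. Whenever $|D|\le m$, each connected component of the hidden graph then has at most $s$ vertices. Its vertices therefore lie in some tree.

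*Step 2: choosing the possible broadcasts.* We construct $Y\subseteq\{\pm1\}^L$, with $|Y|\le2^b$, such that every tree has some $y\in Y$ satisfying
$$\langle y,x\rangle\ge\theta\quad\text{for all vertices }x\text{ of the tree}. \tag{11}$$

Fix a tree. Its vertices agree on some set $I$ of $s$ coordinates. Let $J$ be the other $s$ coordinates, and draw $y$ uniformly.

A sum of $s$ uniform signs takes any attainable value $z$ with probability at least $e^{-z^2/s}/(s+1)$. This follows from the type bound [5, Theorem 11.1.4], because relative entropy is at most the $\chi^2$ divergence. Choose an attainable $z\in[2\theta,2\theta+2]$. Then $z\le2.1\theta$, so
$$\Pr\Big[\sum_{j\in I}y_jx_j\ge2\theta\Big]\ge\frac{2^{-b/2}}{s+1}.$$
By Hoeffding's inequality, $\sum_{j\in J}y_jx_j\ge-\theta$ for all $s+1$ vertices, except with probability at most $(s+1)e^{-b/32}\le1/2$. The two events are independent, so Eq. (11) holds with probability at least $2^{-b/2}/(14m)$.

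Let $Y$ consist of $2^b$ independent draws. Since $2^{b/2}\ge m^{25}$, some tree is left unserved with probability at most $(24m)^{12m}\exp(-m^{24}/14)<1$. Fix a successful $Y$.

*Step 3: the protocol.* Fix a vertex $x_0$. Call a set $F$ of cube edges *valid* if its set of odd-degree vertices is $\{x_0\}\triangle\{x\}$ for some $x$. Denote this unique vertex by $x(F)$. In the federation $S_F$, each client holds and uploads the edges of $F$ that it owns.

Suppose valid sets $F$ and $F'$ give the same uploads outside $D$, where $|D|\le m$. Then $D$ hides every edge of $F\triangle F'$. The odd-degree vertices of $F\triangle F'$ are $\{x(F)\}\triangle\{x(F')\}$, and each component of a graph has an even number of such vertices. So $x(F)$ and $x(F')$ lie in one hidden component.

By Steps 1 and 2, given at least $n-m$ uploads, some $y\in Y$ has $\langle y,x(F)\rangle\ge\theta$ for every valid $F$ consistent with them. The rule broadcasts the first such $y$. On fewer uploads it broadcasts a fixed element of $Y$.

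*Step 4: the bound.* Suppose an exact, $m$-faithful method retrains with probability at most $\rho$ for every single withdrawal from $n$ clients. Let $\bar y(F)$ be its expected broadcast on $S_F$. Faithfulness gives $\langle\bar y(F),x(F)\rangle\ge\theta$.

Let $F^j$ be $F$ with the edge at $x(F)$ in direction $j$ toggled. The map $F\mapsto F^j$ is an involution on valid sets. It flips $x_j(F)$ and changes the data of at most $\kappa$ clients.

Two federations that differ in one client become equal when that client withdraws, so their broadcast laws are within $2\rho$ in total variation. Changing the clients one at a time gives $|\bar y_j(F)-\bar y_j(F^j)|\le4\kappa\rho$. For a uniformly random valid $F$,
$$\theta\le\sum_{j=1}^L\mathbb E\big[x_j(F)\bar y_j(F)\big]=\frac12\sum_{j=1}^L\mathbb E\big[x_j(F)\big(\bar y_j(F)-\bar y_j(F^j)\big)\big]\le2L\kappa\rho.$$
Thus $\rho\ge\frac1{16}\sqrt{b/(s\kappa^2)}$. Finally, $s\kappa^2\le42m/\eta$ and $16\sqrt{42}<104$. □

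In this range, Theorem 1 with $u=1$ is optimal up to a constant whenever $n\ge m^{1+c}$ for a fixed $c>0$. It is optimal up to $O(\sqrt{\log n})$ for every $n\ge2m$.

The dependence on $u$ is also right. Replace each client above by $u$ copies, and let the rule read any copy that is present. A budget of $um$ then conceals at most $m$ original clients, and withdrawing all copies of one client is a request of size $u$.

### B. Random Withdrawals

**Theorem 4.** *For integers $1\le b\le m$, there is a one-iteration protocol with a $b$-bit broadcast and the following property. For every exact, $m$-faithful method, there is a federation of $\Theta(m^2/b)$ clients on which a uniformly random withdrawal causes retraining with probability at least $b/(33m)$.*

*Proof.* Take $b$ blocks of $M=\lceil32m^2/b^2\rceil$ clients, so $n=bM$. Client $i$ uploads a sign $x_i$. The rule broadcasts each block's majority sign $y_j$, with ties broken as $+1$.

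Let $c_j$ be the full sum of block $j$. Faithfulness implies $\sum_jy_jc_j\ge\sum_j|c_j|-2m$. For uniform $x$, the sharp Khinchin inequality [17] gives $\mathbb E|c_j|\ge\sqrt{M/2}$. Hence
$$\mathbb E\sum_jy_jc_j\ge b\sqrt{M/2}-2m\ge\tfrac b2\sqrt{M/2}.$$

Let $\rho(x,i)$ be the retraining probability when $i$ withdraws. Pair $x$ with its flip at $i$, as in Step 4 above. For $i$ in block $j$, this gives $\mathbb E[x_iy_j]\le2\,\mathbb E\rho(x,i)$. Summing over $i$, the average of $\rho(x,i)$ is at least $1/(4\sqrt{2M})\ge b/(33m)$. □

### C. Limits of Faithfulness and Computation

Call a learner *single-pass* if it sees only the identifiers and the uploads along its own sequence of broadcasts. All our learners are single-pass. For such learners, Theorem 1 has no fully faithful analogue.

**Proposition 1.** *For every $m\ge2$, there is a protocol with $T=2$, $n=2m^2$ and $b=O(\log m)$ for which every single-pass, exact, fully $m$-faithful method retrains with probability at least $1/2$ on some withdrawal.*

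*Proof.* Split the complete graph on $[n]$ into $n-1$ perfect matchings. The first uploads are empty. The first broadcast $y_1$ is the index of the first matching all of whose pairs meet $R$, or $1$ if there is none. Such a matching exists when $|R|\ge n-m$, because $\binom m2<n-1$.

Each client holds $n-1$ bits and next uploads bit $y_1$. The second broadcast is the least identifier in $R$ that uploaded $1$, or $0$ if there is none. In the federation $S^{(i)}$, bit $y$ equals $1$ exactly for client $i$ and its partner in matching $y$.

Fix the learner's coins. Then $y_1$ does not depend on $i$. For each pair $\{i,i'\}$ of that matching, the learner sees the same uploads on $S^{(i)}$ and $S^{(i')}$. Full faithfulness forces $y_2\in\{i,i'\}$. So $y_2=i$ for exactly half of the choices of $i$.

Averaging over the coins, some $i$ has $\Pr[y_2=i]\ge1/2$ on $S^{(i)}$. After $i$ withdraws, that broadcast is impossible. □

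The last result adapts a hidden-set argument of the kind used for privacy wrappers [12].

**Proposition 2.** *Let $T=b=1$. Suppose an exact method accesses the aggregation rule only by evaluating it. Suppose also that, for every rule, it is $m$-faithful and retrains with probability at most $\rho$ on each single withdrawal. For every integer $1\le j\le1/(2\rho)$ with $m+j<n$, its training on $n$ clients needs at least $\frac12\big(n/(m+j)\big)^j$ evaluations in the worst case.*

*Proof.* Choose a uniform $j$-set $D\subseteq S$. Let the rule output $1$ exactly when $R\cap D=\emptyset$ and $|R|\ge n-m-j$. On $S\setminus D$ the learner must output $1$. So on $S$ it outputs $1$ with probability at least $1-j\rho\ge1/2$.

It can do so only after evaluating a set with value $1$, since otherwise the rule could be identically zero. Each evaluation made against the zero rule finds such a set with probability at most $((m+j)/n)^j$. A union bound completes the proof. □

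## VI. Conclusion & Future Work

Quantized broadcasts and a budget of ignored clients suffice for model-agnostic exact unlearning, when requests are independent of the server's coins. In the ranges of Theorems 3 and 4, the optimal retraining probability is of order $\sqrt{b/m}$ for the worst client, up to the factor $\sqrt\eta$, and of order $b/m$ for a random client. The guarantees do not require disjoint client datasets, a restriction that [21] left to future work.

The bounds give nothing once $b$ exceeds $m$, which includes large networks trained by a few clients. Two questions remain open. One is whether the factor $T$ in Theorem 2(i) is necessary. The other is which structured aggregation rules allow Eqs. (3) and (7) to be computed in polynomial time.
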